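# ENVELOPEBRIDGE: MINIMAX GRAPH-MEDIATED TRANSFER WITHOUT MARGINS OR AN EIGENGAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A knowledge graph can carry a modality from a source domain to a target domain that never measures it. The existing guarantee, due to GraphBridge, requires exact recovery of every variable-to-graph anchor and every graph gate, together with a spectral gap. Its linear predictor also gains nothing from the source regression. We remove these limitations with EnvelopeBridge, a polynomial-time method that leaves doubtful anchors and gates undecided. It builds one subspace that nearly contains the bridge however those doubts are resolved, and it uses both samples to correct the graph. We prove upper and lower bounds in terms of the sample sizes, graph noise, spectral gaps at all indices, and numbers of undecided items. For binary gates, an exhaustive variant attains the minimax rate up to constants, and each undecided node family costs one parameter. When relations among undecided families are also unknown, each family costs about $\log(1/\mathrm{gap})\log n$ parameters. Both logarithms are necessary, and the polynomial-time method is minimax optimal, once the bridge dimension and the number of undecided families exceed this cost.

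## 1 INTRODUCTION

An assay collected in one cohort is often absent from another, and the two cohorts may share no variables. GraphBridge (Anonymous, 2027), abbreviated GB below, connects them through a knowledge graph. It anchors variables to $M$ node families, gates out unreliable families, and regresses on the top $k$ eigenvectors of the remaining graph. Its main result, Theorem 4.2, bounds the target excess risk by

$$C\Big(\frac{k+1}{n_T}+\frac{k}{n_S}+\frac{k\eta^2}{\mathrm{gap}^2}\Big),\tag{1}$$

where $\eta$ is the graph error in operator norm.

This bound applies only when all anchors and gates are correct. One wrong gate deletes or inserts a whole row of the graph, which need not be a small perturbation. In addition, the last term does not decrease with either sample size. Finally, as GB observes in its Remark 2, the transported feature lies in the span of the bridge and leaves the linear target fit unchanged.

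We introduce **EnvelopeBridge**, which replaces the estimated eigenspace by a slightly larger subspace, called an envelope. With $r$ undecided families there are $2^r$ possible gate patterns, but the envelope needs only $r$ additional dimensions, up to logarithmic factors.

**Contributions.** First, we construct envelopes without margin conditions or a gap at index $k$ (Theorem 4.1). Second, we prove adaptive transport and prediction bounds that improve (1) and show when source data reduce target risk (Theorem 4.2). Third, we prove lower bounds against all estimators (Theorem 4.3). Our main technical contribution is a family of graphs showing that the two logarithms in the envelope dimension are statistically necessary.

**Relation to Existing Work.** For a representation within angle $\rho$ of the truth, Tripuraneni et al. (2021) obtain risk of order $\rho^2+k/n$, up to logarithms. Removing the factor $k$ from the last term of (1) is therefore not new in itself. Tian et al. (2023) adapt between transfer and target-only rates when representations are close. Le and Li (2020) study regression on the eigenspace of a noisy network under a small-projection-error condition. Huang et al. (2026) select knowledge directions close to the true subspace for unsupervised embedding. These results benefit from a small subspace angle. In our setting the angle can be of constant order while the risk is far below $M/n$. Kirichenko and van Zanten (2017) give lower bounds on known graphs. Uncertain topology has been treated by small-perturbation expansions (Ceci and Barbarossa, 2020) and by combining listed candidate graphs (Routtenberg, 2026).

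Our upper bound borrows established tools. Hannukainen et al. (2018) combine eigenvectors and resolvents of a fixed block to solve families of coupled eigenproblems. Beckermann et al. (2020) use rational Krylov spaces for low-rank updates. The contraction argument below is the iteration of Peaceman and Rachford (1955), used as in Beckermann and Townsend (2017), where a product of two logarithms bounds numerical rank. Enlarging an eigenspace to avoid a gap follows Davis and Kahan (1970) and Allen-Zhu and Li (2016). Penalized selection follows Birgé and Massart (2001) and Baraud (2002). To our knowledge, the resulting minimax rates and the lower bound for uncertain relations are new.

## 2 Problem Setup

**Learning Setting.** We use the linear model of GB. Domain $d\in\{S,T\}$ has raw features $X^{(d)}\in\mathbb R^{p_d}$. Each variable is anchored to one of $M$ families or to none, and $U^{(d)}_m$ is the sum of the variables anchored to family $m$.

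The transferable graph is a symmetric matrix $W^\star$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_M$. For $1\le k<M$, let $B^\star\in\mathbb R^{M\times k}$ contain any orthonormal eigenvectors for the first $k$ eigenvalues. The source modality and target label satisfy

$$F=U^{(S)\top}B^\star\theta^\star+\varepsilon^{(S)},\qquad Y=U^{(T)\top}B^\star\beta^\star+\gamma^\star F^\star+\varepsilon^{(T)},\qquad F^\star=U^{(T)\top}B^\star\theta^\star .$$

We observe independent i.i.d. samples of $(X^{(S)},F)$ and $(X^{(T)},Y)$, of sizes $n_S$ and $n_T$. Write $\|\cdot\|_d$ for the $L_2$ norm in domain $d$, and $\|\cdot\|$ for Euclidean and operator norms. Under squared loss, the excess risk of $f$ is $\|f-f^\star\|_T^2$, where $f^\star=\mathbb E[Y\mid X^{(T)}]$.

**Challenges.** Anchors and gates must be inferred from noisy scores that may lie arbitrarily close to their thresholds. The observed literature graph $G$ is inaccurate. The eigenvalues $\lambda_k$ and $\lambda_{k+1}$ may coincide.

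## 3 Method: EnvelopeBridge

**Stage 1: Separate decided from undecided items.** GB anchors a variable to its best-scoring family if that score clears a threshold. It gates each family by thresholding one known score and three estimated scores. We compute these scores on data independent of the regression samples.

An item is *decided* if its rule is constant on a sup-norm ball around its estimated scores. The radius is $h_A$ for anchors and $h_F$ for gates. Zero radii recover the rules of GB.

Let $J_d$ be the undecided variables, with $|J_d|\le s$, and let $\widetilde U^{(d)}$ aggregate only the decided variables. Let $\mathcal U$ be the $r$ undecided families. The remaining families form $\mathcal D$ and have gates $\hat g$. Put

$$\widehat W=\operatorname{diag}(\hat g)\,G_{\mathcal D\mathcal D}\operatorname{diag}(\hat g),\qquad \widehat V=\operatorname{diag}(\hat g)\,G_{\mathcal D\mathcal U}.$$

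We rescale all graphs by a common factor so that $\|\widehat W\|\le1$.

**Stage 2: Build envelopes and transport.** For $1\le j<|\mathcal D|$, split an orthonormal eigenbasis of $\widehat W$ into its top $j$ vectors $\widehat B_j$ and the rest $\widehat B_\perp$. Let $\hat\lambda_{j+1}$ be its $(j+1)$st eigenvalue. For integers $q\ge0$ and $L\ge1$, define

$$A=(\hat\lambda_{j+1}+2^{-q})I-\widehat B_\perp^\top\widehat W\widehat B_\perp,$$

$$E_{j,q,L}=\mathbb R^{\mathcal U}\oplus\Big[\operatorname{col}(\widehat B_j)+\sum_{i=0}^{q}\sum_{l=1}^{L}\operatorname{col}\big(\widehat B_\perp(A+2^{-i}I)^{-l}\widehat B_\perp^\top\widehat V\big)\Big].$$

The *resolvent dictionary* contains these spaces, with costs $\kappa(E_{j,q,L})=j+r+r(q+1)L$. If $r=0$, we keep only $(q,L)=(0,1)$.

The alternative *exhaustive dictionary* contains a top-$j$ eigenspace of $\operatorname{diag}(g)G\operatorname{diag}(g)$, at cost $j+r$, for each $1\le j<M$ and each binary extension $g$ of $\hat g$. Both dictionaries also contain $\{0\}$ at cost $0$ and $\mathbb R^M$ at cost $M$.

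A subspace $E$ defines the regression model

$$\mathcal F_d(E)=\{\widetilde U^{(d)\top}v+X^{(d)\top}_{J_d}w:\ v\in E,\ w\in\mathbb R^{J_d}\}.$$

Since $U^{(d)}-\widetilde U^{(d)}$ is linear in $X^{(d)}_{J_d}$, replacing $\widetilde U^{(d)}$ by $U^{(d)}$ leaves this model unchanged.

**Penalized model selection.** Given $n$ observations and models with costs $\kappa$, we minimize the mean squared residual plus $10\kappa/n$ over models with $\kappa\le c_0n$. The zero function is always available at cost $0$. The constant $c_0$ is fixed in Lemma B.1.

> **Algorithm 1** EnvelopeBridge
>
> 1. Run Stage 1 and form a dictionary.
> 2. Regress $F$ by penalized selection among the models $\mathcal F_S(E)$, with costs $\kappa(E)+s$. Call the fitted family coefficient $\hat u$.
> 3. Regress $Y$ by penalized selection among the models $\mathcal F_T(E+\mathbb R\hat u)$, with costs $\kappa(E)+s+1$.
> 4. Return the target fit $\hat f$.

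With the resolvent dictionary, each selection solves $O(n^3)$ least-squares problems. The algorithm is not given $k$, $\eta$, or any spectral gap.

## 4 Theoretical Analysis

**Notation and oracle objects.** Let $P_E$ be the orthogonal projector onto $E$, and put $\rho(E)=\|(I-P_E)B^\star\|$. Take any numbers $0\le\Delta_k\le\dots\le\Delta_{M-1}$ with $\lambda_k-\lambda_{j+1}\ge\Delta_j$. For $x>0$, set

$$\Lambda_j=\log(e+1/\Delta_j),\qquad \ell_j(x)=\Lambda_j\log\Big(e+\frac{x}{r\Lambda_j}\Big).$$

Given a price $\nu_j(x)$ per undecided family, define

$$\Psi_\nu(x)=\min\Big\{1,\ \frac Mx,\ \min_{k\le j<M,\ \Delta_j>0}\Big[\frac{j+r\nu_j(x)}{x}+\frac{\eta^2}{\Delta_j^2}\Big]\Big\},$$

with $r\nu_j=0$ when $r=0$. For a bound $b$ on $\|\beta^\star\|$, the full rate is

$$\mathfrak R_\nu=\min\Big\{1,\frac{1+s}{n_T}\Big\}+b^2\Psi_\nu(b^2n_T)+\Psi_\nu(\max\{n_S,n_T\}).$$

The middle term is zero when $b=0$.

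**Assumptions.** We condition on the output of Stage 1.

**(A1) Substrate.** The decided anchors are correct. For some unknown $r\times r$ matrix $T_0$,

$$\big\|[W^\star_{\mathcal D\mathcal D},\,W^\star_{\mathcal D\mathcal U}]-[\widehat W,\,\widehat VT_0]\big\|\le\eta .$$

The block $W^\star_{\mathcal U\mathcal U}$ is unrestricted. The *binary-gate case* requires further that $\|W^\star-\operatorname{diag}(g)G\operatorname{diag}(g)\|\le\eta$ for some binary extension $g$ of $\hat g$. This is the perturbation condition of GB, and it implies the display with $T_0=\operatorname{diag}(g_{\mathcal U})$.

**(A2) Design and noise.** In both domains, $\|X^{(d)\top}w\|_{\psi_2}\le K\|X^{(d)\top}w\|_d$ and $\|U^{(d)\top}v\|_d\le K\|v\|$ for all $w,v$. Given the features, the noises are centered and $1$-sub-Gaussian. Also $\|\theta^\star\|\le1$, $|\gamma^\star|\le1$, and $\|\beta^\star\|\le b\le1$.

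**(A3) Coverage.** For all $v,w$, we have $\|U^{(T)\top}v\|_T\le K\|U^{(S)\top}v+X^{(S)\top}_{J_S}w\|_S$.

Assumption (A3) is a covariance-dominance condition in the sense of Du et al. (2021). We need it only to benefit from the source. Constants $c,C>0$ depend only on $K$.

**Theorem 4.1** (A transfer substrate without margins)**.**

*(a) Let the true anchors and gates be the decisions at the population scores. Suppose each anchor score has a centered $\sigma_A^2$-sub-Gaussian error. Suppose each estimated family score has error exceeding $y$ in absolute value with probability at most $2e^{-c_Fn_gy^2}$, where $n_g$ is the gating sample size. Take*

$$h_A=\sigma_A\sqrt{2\log\frac{4(p_S+p_T)M}{\delta}},\qquad h_F=\sqrt{\frac{\log(12M/\delta)}{c_Fn_g}}.$$

*With probability at least $1-\delta$, all decided items are correct, and every undecided item has population scores within twice its radius of a decision boundary.*

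*(b) Assume (A1). If $k\le j<|\mathcal D|$ and $\max\{\eta,2^{-q}\}\le\Delta_j/2$, then*

$$\rho(E_{j,q,L})\le 2\eta/\Delta_j+2^{1-L}\,\mathbb I\{r>0\}.\tag{2}$$

*(c) Under (A1), for every $x>0$,*

$$\min_E\{\rho(E)^2+\kappa(E)/x\}\le C\Psi_\nu(x).\tag{3}$$

*Here $\nu=\ell$ for the resolvent dictionary, and $\nu=1$ for the exhaustive dictionary in the binary-gate case.*

Part (a) uses the score tail bounds of GB without its margins. In part (b), a single subspace serves every graph satisfying (A1) and the stated gap bound.

**Theorem 4.2** (Transport and prediction)**.** *Assume (A1) and (A2), and take $\nu$ as in Theorem 4.1(c).*

*(a) For $1\le t\le c_0n_T$, with probability at least $1-e^{-t}$,*

$$\|\hat f-f^\star\|_T^2\le C\Big(\Psi_\nu(n_T)+\frac{s+t}{n_T}\Big).$$

*(b) Under (A3), for $1\le t\le c_0n_S$, with probability at least $1-e^{-t}$,*

$$\|U^{(T)\top}\hat u-F^\star\|_T^2\le C\Big(\Psi_\nu(n_S)+\frac{s+t}{n_S}\Big).$$

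*(c) Under (A3), for $1\le t\le c_0n_T$, with probability at least $1-2e^{-t}$,*

$$\|\hat f-f^\star\|_T^2\le C\big(\mathfrak R_\nu+t/n_T\big).$$

Three special cases make the comparison with (1) explicit.

- **Exact recovery.** GB treats $r=s=0$ and $\Delta_k=\mathrm{gap}$. Part (a) then gives order $(k+t)/n_T+\min\{\eta^2/\mathrm{gap}^2,\,M/n_T\}$. This tends to zero even for a fixed, inaccurate graph.
- **No margins.** Suppose the family scores are evenly spaced across their thresholds, all samples have size $n$, $s=0$, and $k,\Delta_k$ are constant. The smallest margin is $O(1/M)$, so GB's recovery guarantee is vacuous unless $n\gtrsim M^2$. Here $r\lesssim1+M\sqrt{\log M/n}$. Our risk is $O(\eta^2)+o(1)$ once $n$ exceeds $M^{2/3}$ by a polylogarithmic factor.
- **An informative modality.** If $\beta^\star=0$ and $n_S\ge Mn_T$, part (c) gives order $(s+t)/n_T$, regardless of $k$, $r$, and $\eta$.

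For the converse, fix $k,M,r,s,\eta,b$ and a profile with $\Delta_{M-1}\le1/2$. Let $\mathcal P$ contain all instances satisfying this profile and (A1)–(A3), with $K=2$, $\|W^\star\|\le1$, and at most $r$ undecided families. Let $\mathcal P_{\rm bin}$ be its binary-gate subclass. An estimator receives the Stage 1 output and both samples.

**Theorem 4.3** (Minimax lower bounds)**.** *Let $n_S\ge0$ and $n_T\ge1$. For every estimator $\tilde f$, some instance in the class satisfies*

$$\mathbb P\big(\|\tilde f-f^\star\|_T^2\ge c\,\mathfrak R_\nu\big)\ge1/5,$$

*where $\nu_j=1$ for $\mathcal P_{\rm bin}$ and $\nu_j=\min\{\ell_j,k,r\}$ for $\mathcal P$.*

The upper rates are nondecreasing in $r$, so they hold uniformly on these classes. Thus $\mathfrak R_1$ is the minimax rate for binary gates. On $\mathcal P$, the polynomial-time estimator is optimal when $r=0$, or when $\min\{k,r\}\gtrsim\ell_j(\max\{n_S,n_T\})$ for all $j$ with $\Delta_j>0$. Taking $n_S=0$ shows that ignoring the source sample costs at least $c\Psi_1(n_T)$, even when $\beta^\star=0$.

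## 5 Conclusion

Graph-mediated transfer remains possible when the transferable graph cannot be recovered exactly. An undecided anchor or binary gate costs one parameter. Uncertain relations cost a product of two logarithms per family, and resolvents of the decided graph attain this cost. Source observations can pay the graph-related cost for the part of the label that is explained by the missing modality.

## A Scope and Limitations

Two gaps remain. On $\mathcal P$, our bounds can differ by a factor of order at most $\ell_j$ in the undecided-family term when $\min\{k,r\}<\ell_j$. On $\mathcal P_{\rm bin}$, the estimator that removes this factor enumerates $2^r$ gates.

Assumption (A2) requires sub-Gaussian raw features, whereas GB assumes a sub-Gaussian, well-conditioned bridge. Remark 1 gives an improvement of (1) under GB's own design conditions. The lower bounds allow signed weights and self-loops, and they treat the Stage 1 output as the only information from that stage. We report no experiments.

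## B Finite-Sample Tools

We use four standard facts.

**(F1)** (Vershynin, 2010, Theorem 5.39.) Let an $n\times D$ matrix have independent isotropic rows with sub-Gaussian norm at most $K$. With probability at least $1-2e^{-cu^2}$, its singular values lie within $C\sqrt D+u$ of $\sqrt n$.

**(F2)** (Hsu et al., 2012.) Let $\varepsilon$ have independent centered $1$-sub-Gaussian entries, and let $\Pi$ be an orthogonal projector of rank at most $D$. With probability at least $1-e^{-u}$, we have $\|\Pi\varepsilon\|^2\le D+2\sqrt{Du}+2u\le2D+3u$.

**(F3)** (Varshamov–Gilbert; Tsybakov, 2009, Chapter 2.) The cube $\{0,1\}^m$ contains a code of size $N\ge2$ with $\log N\ge cm$ and pairwise Hamming distances at least $m/8$. For $m<8$, two opposite vertices suffice.

**(F4)** Suppose $N\ge2$ distributions have pairwise Kullback–Leibler divergences at most $\frac18\log N$. Every test errs with probability at least $1/5$ under one of them. This follows from Fano's inequality for $N\ge3$ and Pinsker's inequality for $N=2$.

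**Lemma B.1** (Penalized selection)**.** *Consider either regression under (A2), with regression function $f_0$. Let $\mathcal F_m$ be spaces of linear functions with $\dim\mathcal F_m\le\kappa_m$ and $\sum_me^{-\kappa_m}\le4$, including the zero space at cost $0$. For a sufficiently small $c_0=c_0(K)$ and $1\le t\le c_0n$, the penalized fit satisfies, with probability at least $1-e^{-t}$,*

$$\|\hat f-f_0\|_d^2\le C\inf_m\inf_{f\in\mathcal F_m}\Big\{\|f-f_0\|_d^2+\frac{\kappa_m+t}{n}\Big\}.$$

*Proof.* Write $\|\cdot\|_n$ for the empirical norm and put $\mathcal G_m=\mathcal F_m+\mathbb Rf_0$. At most $4e^{c_0n}$ models have $\kappa_m\le c_0n$, and each has $\dim\mathcal G_m\le2c_0n$. Apply (F1) with $u=\sqrt n/4$ to an $L_2$-orthonormal basis of each $\mathcal G_m$. For small $c_0$, outside an event of probability $e^{-t}/2$,

$$\tfrac12\|f\|_d\le\|f\|_n\le2\|f\|_d\quad\text{on all these spaces.}\tag{4}$$

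Condition on the design, and let $\Pi_m$ project onto the evaluation vectors of $\mathcal G_m$. Apply (F2) with $u=\kappa_m+t+\log8$. Outside an event of probability $e^{-t}/2$, we have $\|\Pi_m\varepsilon\|^2\le5\kappa_m+12t$ for all $m$. For $f\in\mathcal F_m$,

$$2|\langle\varepsilon,f-f_0\rangle_n|\le\tfrac12\|f-f_0\|_n^2+2\|\Pi_m\varepsilon\|^2/n.$$

The penalized criterion minus $\|\varepsilon\|_n^2$ therefore lies between

$$\tfrac12\|f-f_0\|_n^2-\frac{24t}{n}\qquad\text{and}\qquad\tfrac32\|f-f_0\|_n^2+\frac{20\kappa_m+24t}{n}.$$

Minimality and (4) prove the claim for $\kappa_m\le c_0n$. For larger costs, compare with the zero function and use $\|f_0\|_d\le2K$. ∎

Both dictionaries satisfy $\sum_Ee^{-\kappa(E)}\le3$. Indeed, $\sum_{j\ge1}e^{-j}<1$, $\sum_{a,L\ge1}e^{-aL}\le e/(e-1)^2<1$, and $2^re^{-r}\le1$. Hence the lemma applies to both regressions in Algorithm 1.

## C Proofs of Main Results

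### C.1 Proof of Theorem 4.1

**Part (a).** By a union bound, all score errors are within their radii with probability at least $1-\delta$. Each ball around an estimated score vector then contains the population vector. It is also contained in the ball of twice the radius around that vector. These two inclusions prove the two claims.

**Part (b).** Weyl's inequality and Cauchy interlacing give

$$\hat\lambda_{j+1}\le\lambda_{j+1}(W^\star_{\mathcal D\mathcal D})+\eta\le\lambda_{j+1}+\eta\le\lambda_k-\Delta_j/2.$$

Put $\Gamma=\operatorname{diag}(\lambda_1,\dots,\lambda_k)-(\hat\lambda_{j+1}+2^{-q})I$. Then $\Gamma\succeq0$, the spectrum of $A$ lies in $[2^{-q},3]$, and $\lambda_{\min}(A)+\lambda_{\min}(\Gamma)\ge\Delta_j/2$.

Let $Z=\widehat B_\perp^\top B^\star_{\mathcal D}$ and $V_\perp=\widehat B_\perp^\top\widehat V$. Take the rows in $\mathcal D$ of the eigenvector equation for $B^\star$ and multiply by $\widehat B_\perp^\top$. By (A1),

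$$AZ+Z\Gamma=V_\perp T_0B^\star_{\mathcal U}+H,\qquad\|H\|\le\eta.$$

The matrix $Z_2=\int_0^\infty e^{-uA}He^{-u\Gamma}du$ solves $AZ_2+Z_2\Gamma=H$, and $\|Z_2\|\le2\eta/\Delta_j\le1$. Thus $Z_1=Z-Z_2$ satisfies

$$\|Z_1\|\le2,\qquad AZ_1+Z_1\Gamma=V_\perp T_0B^\star_{\mathcal U}.$$

If $r=0$, uniqueness of the solution gives $Z_1=0$, which proves (2). This case does not use $\|\widehat W\|\le1$.

Otherwise, put $\phi_z(a)=(a-z)/(a+z)$ for $z>0$. The identity

$$(A+z)Z_1(\Gamma+z)-(A-z)Z_1(\Gamma-z)=2z(AZ_1+Z_1\Gamma)$$

gives

$$Z_1=\phi_z(A)Z_1\phi_z(\Gamma)+2z(A+z)^{-1}V_\perp T_0B^\star_{\mathcal U}(\Gamma+z)^{-1}.$$

Substitute repeatedly, using each $z\in\{1,\frac12,\dots,2^{-q}\}$ exactly $L$ times. With $\Phi=\prod_z\phi_z^L$, this yields $Z_1=\Phi(A)Z_1\Phi(\Gamma)+Z_3$.

Every term of $Z_3$ begins with $\psi(A)V_\perp$, where $\psi$ is a rational function vanishing at infinity. Its poles are among the points $-2^{-i}$ and have order at most $L$. By partial fractions, the columns of $\widehat B_\perp Z_3$ belong to $E_{j,q,L}$.

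We have $|\phi_z|\le1$ on $[0,\infty)$. For each $a\in[2^{-q},3]$, some listed $z$ has $a/z\in[1,3]$, and then $|\phi_z(a)|\le1/2$. Hence $\|\Phi(A)\|\le2^{-L}$ and $\|\Phi(\Gamma)\|\le1$. The envelope contains $\mathbb R^{\mathcal U}$ and $\operatorname{col}(\widehat B_j)$, so

$$\rho(E_{j,q,L})\le\|Z-Z_3\|\le2\eta/\Delta_j+2^{1-L}.$$

**Part (c).** The spaces $\{0\}$ and $\mathbb R^M$ give the terms $1$ and $M/x$. Fix $j\ge k$ with $\Delta_j>0$. If $\eta>\Delta_j/2$, the space $\{0\}$ suffices. If $j\ge|\mathcal D|$, then $M\le j+r$ and $\mathbb R^M$ suffices, since $\nu_j\ge1$.

Otherwise, choose the least $q\ge0$ with $2^{-q}\le\Delta_j/2$, so that $q+1\le C\Lambda_j$. For $r=0$, (2) finishes the proof. For $r>0$, take $L=\lceil\log(e+x/(r\Lambda_j))\rceil$. Then $4^{-L}\le r\Lambda_j/x$ and $\kappa(E_{j,q,L})\le j+Cr\ell_j(x)$, so (2) gives (3).

For the exhaustive dictionary, apply the case $r=0$ of (2) to $\operatorname{diag}(g)G\operatorname{diag}(g)$, with $g$ from (A1). Its top-$j$ eigenspace has cost $j+r$. ∎

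### C.2 Proof of Theorem 4.2

Write $\Psi=\Psi_\nu$, $u^\star=B^\star\theta^\star$, and $v^\star=B^\star\beta^\star+\gamma^\star u^\star$.

**Part (a).** Condition on the source sample. The model $\mathcal F_T(E+\mathbb R\hat u)$ contains $U^{(T)\top}P_Ev^\star$, which is within $2K\rho(E)$ of $f^\star$. Apply Lemma B.1 and (3).

**Part (b).** The same argument bounds the squared error of the source fit by $C(\Psi(n_S)+(s+t)/n_S)$. That error has the form $U^{(S)\top}(\hat u-u^\star)+X_{J_S}^{(S)\top}w$. Now apply (A3).

**Part (c).** Comparison with the zero function bounds the risk by $C$, so we may assume $1+s\le n_T$. If $n_S\le n_T$, use part (a).

Otherwise, condition on a source sample satisfying part (b). The model $\mathcal F_T(E+\mathbb R\hat u)$ contains $U^{(T)\top}(P_EB^\star\beta^\star+\gamma^\star\hat u)$. Its squared distance from $f^\star$ is at most

$$2K^2b^2\rho(E)^2+C\big(\Psi(n_S)+(s+t)/n_S\big).$$

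By (3) at $x=b^2n_T$,

$$\min_E\{b^2\rho(E)^2+\kappa(E)/n_T\}\le Cb^2\Psi(b^2n_T).$$

When $b=0$, take $E=\{0\}$ instead. Lemma B.1 completes the proof. ∎

### C.3 A Packing Lemma for Uncertain Relations

An *$(m,a)$-packing* is a set of $N\ge2$ vectors in the unit ball with $\log N\ge cm$ and pairwise squared distances in $[ca,Ca]$. All constants in Sections C.3 and C.4 are absolute.

**Lemma C.1.** *Let $0<h\le1$ and $1\le L\le r/2$. There are symmetric matrices $Q_O$ of order $r(L+1)$ and vectors $v_O$ with the following properties.*

1. *The matrices agree outside their last $r\times r$ block, and $\|Q_O\|\le1$.*
2. *Each has $L$ eigenvalues at least $e^{-2hL}$, and all its other eigenvalues are nonpositive.*
3. *Each $v_O$ lies in the top-$L$ eigenspace of $Q_O$. These vectors form an $(rL,a)$-packing with $a\ge h^{-1}e^{-2\pi^2/h}$.*

*Proof.* **Step 1: A one-parameter family.** Put $\alpha=(1+hL)^{-1}$. For $1\le l\le L$, let $a_l=\alpha e^{-h(l-1)}$ and $z_l=\sqrt{h\alpha a_l}$. Then $e^{-2hL}\le a_l\le\alpha$. For $\lambda\in[0,\alpha]$, define

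$$Q(\lambda)=\begin{pmatrix}-\operatorname{diag}(a_l)&z\\ z^\top&\lambda-\sum_l z_l^2/(\lambda+a_l)\end{pmatrix}.$$

The vector $\big((z_l/(\lambda+a_l))_l,\,1\big)$ is an eigenvector with eigenvalue $\lambda$. By interlacing, all other eigenvalues are negative.

The corner entry increases with $\lambda$, so $Q(\lambda)\succeq Q(0)=-DD^\top$, where $D$ has columns $(\sqrt{a_l}\,e_l,-\sqrt{h\alpha})$. Since $D^\top D=\operatorname{diag}(a_l)+h\alpha\mathbf 1\mathbf 1^\top$ has norm at most $1$, we obtain $\|Q(\lambda)\|\le1$.

Let $\mathcal K_{li}=1/(2\cosh(h(l-i)/2))$. After rescaling, the top eigenvector of $Q(a_i)$ is

$$\xi_i=\big(\sqrt h\,\mathcal K_{\cdot i},\ \sqrt{a_i/\alpha}\big),\qquad\|\xi_i\|^2\le1+h\sum_{n\in\mathbb Z}e^{-h|n|}\le4.$$

**Step 2: The graphs.** For $O=[o_1,\dots,o_L]\in\mathbb R^{r\times L}$ with orthonormal columns, set

$$Q_O=\sum_{i=1}^LQ(a_i)\otimes o_io_i^\top+Q(0)\otimes(I-OO^\top),\qquad v_O=\frac1{2\sqrt L}\sum_{i=1}^L\xi_i\otimes o_i.$$

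Only the corner of $Q(\lambda)$ depends on $\lambda$, so only the last block of $Q_O$ depends on $O$. Moreover, $Q_O$ is orthogonally equivalent to the direct sum of the $Q(a_i)$ and $r-L$ copies of $Q(0)$. This proves properties 1 and 2. The vector $v_O$ lies in the required eigenspace and has norm at most $1$.

**Step 3: A singular-value bound.** Identify $v_O$ with the matrix $O\Xi$, where $\Xi$ has rows $\xi_i^\top/(2\sqrt L)$. Recall the Fourier identity $\operatorname{sech}(u/2)=\int_{\mathbb R}e^{\mathrm iu\omega}\operatorname{sech}(\pi\omega)\,d\omega$. For $y\in\mathbb R^L$, it gives

$$y^\top\mathcal Ky=\frac12\int_{\mathbb R}\Big|\sum_ly_le^{\mathrm ihl\omega}\Big|^2\operatorname{sech}(\pi\omega)\,d\omega\ge\frac\pi h\,e^{-\pi^2/h}\|y\|^2.$$

The inequality restricts the integral to $|\omega|\le\pi/h$ and uses Parseval's identity. The least singular value $\varsigma$ of $\Xi$ therefore satisfies

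$$a:=L\varsigma^2\ge\tfrac h4\lambda_{\min}(\mathcal K)^2\ge h^{-1}e^{-2\pi^2/h}.$$

Let $\Sigma$ be the $L\times L$ diagonal matrix of singular values of $\Xi$. Absorb the left singular vectors into $O$. It then suffices to pack the matrices $O\Sigma$ in Frobenius norm.

**Step 4: The packing.** Put $m=(r-L)L\ge rL/2$. By (F1), at least half of the matrices $\Omega\in\{\pm1\}^{(r-L)\times L}$ satisfy $\|\Omega\|\le C_1\sqrt r$. By Hoeffding's inequality, a Hamming ball of radius $m/8$ contains at most a fraction $e^{-9m/32}$ of all sign matrices. Greedy selection gives $N\ge\max\{2,\frac12e^{9m/32}\}$ such matrices at pairwise distances at least $m/8$. The bound $2$ comes from a pair $\pm\Omega$.

Set $\epsilon=\varsigma/(2C_1\sqrt r)$ and $Z=\epsilon\,\Omega\Sigma^{-1}$, so $\|Z\|\le1/2$. Let $R$ be the upper-triangular Cholesky factor with $R^\top R=I-Z^\top Z$. Then $O=\binom RZ$ has orthonormal columns.

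We bound $R-I$ column by column. Let $Z_i$ be column $i$ of $Z$, and let $p_i$ be the part of column $i$ of $R$ above the diagonal. We have

$$R_{<i,<i}^\top\,p_i=-Z_{<i}^\top Z_i,\qquad R_{<i,<i}^\top R_{<i,<i}\succeq\tfrac34I,$$

so $\|p_i\|\le\|Z_i\|$. Also,

$$0\le1-R_{ii}\le1-R_{ii}^2=\|p_i\|^2+\|Z_i\|^2\le\|Z_i\|.$$

Because $\Sigma$ is diagonal, these bounds give

$$\Big\|\Big(O-\tbinom I0\Big)\Sigma\Big\|_F^2\le3\|Z\Sigma\|_F^2=3\epsilon^2m.$$

The lower block of $O\Sigma$ is $\epsilon\Omega$. Pairwise squared distances thus lie in $[\epsilon^2m/2,\,12\epsilon^2m]$. Finally, $\epsilon^2m\asymp L\varsigma^2=a$. ∎

### C.4 Proof of Theorem 4.3

Use standard Gaussian noise. Until Step 3, take identity anchors and $X^{(d)}=U^{(d)}\sim N(0,I_M)$.

**Step 1: Packings at every sample size.** Fix $x>0$. We construct an $(m,a)$-packing such that

$$\min\{a,m/x\}\ge c\Psi_\nu(x).\tag{5}$$

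Each vector will lie in the bridge space of an admissible graph, and all these graphs will share one Stage 1 output.

Let $j^\star$ be the least $j\in[k,M)$ satisfying

$$\Delta_j>0,\qquad\eta^2/\Delta_j^2\le j/x,\qquad r\nu_j(x)\le j.$$

Set $j^\star=M$ if there is none. Then $\Psi_\nu(x)\le\min\{1,3j^\star/x\}$.

If $j^\star\le2k$, take the known graph $I_k\oplus(-I)$ and the vectors $(\omega/\sqrt k,0)$, with $\omega$ in a code from (F3). They form a $(k,1)$-packing, which proves (5).

Otherwise, put $j=j^\star-1\ge2k$. It suffices to obtain $\min\{a,m/x\}\ge c\min\{1,j/x\}$.

We use the following padding rule. Suppose $\|Q\|\le1$, its top $k'\le k$ eigenvalues are at least $\Delta_j$, and its other eigenvalues are nonpositive. Suppose also that its order is at most $j+1-k+k'$. Then the $M\times M$ matrix $I_{k-k'}\oplus Q\oplus(-I)$ satisfies the whole profile. Indeed, it has $\lambda_k\ge\Delta_j$, $\lambda_{k+1}\le0$, and $\lambda_{i+1}=-1$ for $i>j$. The padded families are decided, and the observed graph is padded in the same way.

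Since $j<j^\star$, one of the following cases applies.

*Case 1: $\Delta_j=0$ or $\eta^2/\Delta_j^2>j/x$.* Let $m=j+1-k\ge j/2$ and $a=\min\{1,\eta^2/\Delta_j^2\}$, with $a=1$ if $\Delta_j=0$. For codewords $\omega\in\{0,1\}^m$, put

$$v_\omega=\big(\sqrt{1-a},\ \sqrt{a/m}\,(2\omega-\mathbf 1)\big),\qquad Q_\omega=\Delta_jv_\omega v_\omega^\top.$$

Let every family be decided and retained, with observed block $\Delta_je_1e_1^\top$. The graph error is $\Delta_j\sqrt a\le\eta$. The vectors form an $(m,a)$-packing, as required.

*Case 2: $r\ge j/120$.* Let $m=\min\{r,j+1-k\}$ and $u=(1,m^{-1/2},\dots,m^{-1/2})/\sqrt2$. Take the literature block $uu^\top$, with its last $m$ gates undecided. For codewords $\omega$, put $v_\omega=\operatorname{diag}(1,\omega)u$. The gated block is exactly $v_\omega v_\omega^\top$, whose top eigenvalue lies in $[1/2,1]$. We obtain an $(m,1)$-packing with $m\ge j/120$.

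These constructions lie in $\mathcal P_{\rm bin}$, and they exhaust the possibilities when $\nu=1$. For $\mathcal P$, one case remains.

*Case 3: $\Delta_j>0$, $r<j/120$, and $r\min\{\ell_j(x),k,r\}>j$.* Set

$$w=\frac{x}{r\Lambda_j},\qquad \frac1h=1+\frac{\log(e+w)}{2\pi^2},\qquad L=\Big\lfloor\frac{j}{120r}\Big\rfloor.$$

Then $1\le L\le\min\{k,r/2\}$, $rL\ge j/240$, and $r(L+1)+k\le j$. Since $\Delta_j\le1/2$, we have $\Lambda_j\le3\log(1/\Delta_j)$. Therefore

$$hL\le\frac{h\ell_j(x)}{120}\le\frac{2\pi^2\Lambda_j}{120}\le\frac12\log\frac1{\Delta_j}.$$

The matrices of Lemma C.1 thus satisfy the padding rule with $k'=L$. Declare their last $r$ coordinates undecided. Assumption (A1) holds with $T_0=I$ and zero error. The lemma gives an $(rL,a)$-packing with

$$a\ge h^{-1}e^{-2\pi^2/h}\ge c\,\frac{\log(e+w)}{e+w}\ge c\min\Big\{1,\frac{r\ell_j(x)}x\Big\}\ge c\min\{1,j/x\}.$$

This establishes (5) in every case.

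**Step 2: Reduction to testing.** Shrink the packing by a common factor at most $1$. By (5), we can arrange that

$$c\Psi_\nu(x)\le\|v_i-v_{i'}\|^2\le\frac{\log N}{8x}\qquad(i\ne i').$$

For $b>0$, take $x=b^2n_T$, $\theta^\star=0$, and $B^\star\beta^\star=bv_i$. The source law is fixed, and pairwise divergences equal $x\|v_i-v_{i'}\|^2/2$. Apply (F4) to the test that chooses the regression function nearest to $\tilde f$. This gives the lower bound $cb^2\Psi_\nu(b^2n_T)$.

Next take $x=\max\{n_S,n_T\}$, $\beta^\star=0$, $\gamma^\star=1$, and $B^\star\theta^\star=v_i$. Pairwise divergences equal $(n_S+n_T)\|v_i-v_{i'}\|^2/2\le\frac18\log N$. This gives the lower bound $c\Psi_\nu(\max\{n_S,n_T\})$.

**Step 3: Target-specific parameters.** Fix the known graph $I_k\oplus(-I)$, with $\beta^\star=0$ and $B^\star\theta^\star=e_1$. Testing $\gamma^\star=0$ against $\gamma^\star=1/(3\sqrt{n_T})$ gives $c/n_T$ by (F4).

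For $s\ge1$, take $\gamma^\star=1$ and add $s$ independent undecided target variables with law $N(0,\epsilon^2)$. Here $\epsilon^2=c\min\{1/s,1/n_T\}$. Given a codeword $\omega\in\{0,1\}^s$, anchor variable $i$ to family $1$ if $\omega_i=1$, and to none otherwise.

The covariance of $U^{(T)}$ is at most $2I$, so (A2) and (A3) hold. The regression functions have squared distances at least $s\epsilon^2/8$. Pairwise divergences are at most $n_Ts\epsilon^2/2\le\frac18\log N$ for small $c$. Fact (F4) gives $c\min\{1,s/n_T\}$.

The largest of these four lower bounds is at least $c\mathfrak R_\nu$. ∎

## D Remarks

**Remark 1** (The original design conditions). Let $r=s=0$ and $\zeta=\eta/\Delta_k$. Keep the noise and parameter bounds of (A2), but assume no tail condition on the features. Suppose instead, as in GB's analysis, that the empirical second moment $\widehat\Sigma$ of $U$ satisfies $\widehat\Sigma\preceq c_+I$ and $B^{\star\top}\widehat\Sigma B^\star\succeq c_-I$. In either domain, let $v^\star$ be the true family coefficient. Least squares on $E=\operatorname{col}(\widehat B_k)$, projected onto the ball of radius $2$, satisfies

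$$\|\hat v-v^\star\|^2\le C\big((k+t)/n+\zeta^2\big)$$

with probability at least $1-e^{-t}$. Here $C$ depends on $c_\pm$.

If $\zeta$ is bounded away from zero, the projection alone proves this. For small $\zeta$, (2) and equality of dimensions show that the largest angle between $E$ and $\operatorname{col}(B^\star)$ has sine at most $2\zeta$. Hence $\|\widehat\Sigma^{1/2}v\|\ge\sqrt{c_-}\|v\|/2$ on $E$. By (F2), the empirical squared error of the unprojected fit is at most $16c_+\zeta^2+(2k+3t)/n$. The triangle inequality through $P_Ev^\star$ gives the claim, and projection cannot increase the error.

**Remark 2** (Errors that Stage 1 does not flag). With binary gates, suppose Stage 1 returns only point estimates, containing $s$ wrong target anchors and $r$ wrong gates at unknown positions. Enumerate all sets $J\subseteq[p_T]$, all gates $g$, and all $1\le j\le M$. Use the model that treats $J$ as undecided and takes the top-$j$ eigenspace of the graph gated by $g$. Give it cost

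$$j+2\varphi(|J|,p_T)+2\varphi(\|g-\hat g\|_1,M),\qquad\varphi(a,p)=a\log(ep/a),\quad\varphi(0,p)=0.$$

Since $\binom pa\le e^{\varphi(a,p)}$ and $\varphi(a,p)\ge a$, these costs satisfy Lemma B.1. The proof of Theorem 4.2(a) then applies with $s$ replaced by $\varphi(s,p_T)$ and $r\nu_j$ by $\varphi(r,M)$. This exhaustive estimator needs no decision of Stage 1 to be certified.
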